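\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\st}{{\rm (s)}}
\newcommand{\hb}{\overline{h}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{A direct error analysis of ECF identification\\ for L\'evy-driven GARCH systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

The increments of a L\'evy process are usually specified by their characteristic function, so the empirical characteristic function (ECF) method is a natural way to identify a system driven by them. For GARCH systems, M\'anfay, Gerencs\'er and Orlovits gave a linear representation of the ECF estimation error with a remainder of order $1/N$, computed the asymptotic covariance, and concluded that the method is essentially efficient. We give a direct proof of these results, which replaces the theory of $L$-mixing by a scalar recursion and one application of Burkholder's inequality. It also gives more. If the returns have a moment of order $2Q$, the remainder is $O(1/N)$ in $L^m$ for every $m<Q$. The original exponent is $m=Q/(2p)$, where $p$ is the number of parameters.

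\section{Basic facts on GARCH processes}

Large price movements tend to come in clusters. The ARCH model of Engle \cite{Engle} and the GARCH model of Bollerslev \cite{Boll} describe this by letting the conditional variance depend on past returns. Their parameters are most often estimated by quasi-maximum likelihood, see \cite{BHK,FZ}.

For noise with a known characteristic function, M\'anfay, Gerencs\'er and Orlovits \cite{MGO} proposed an ECF estimator. Their main result is the error representation in their Theorem 4.3, and its consequences for covariance and efficiency are their Theorems 5.1 and 5.2. These are proved below as Theorems \ref{th:main}, \ref{th:cov} and \ref{th:eff}.

Let $\xi_n=\Delta L_n$, $n\in\mathbb Z$, be the increments of a L\'evy process over intervals of equal length. They are i.i.d., and we assume that they have mean $0$, variance $1$ and a known characteristic function $\varphi$. Put $\F_n=\sigma(\xi_k:k\le n)$. Let $r\ge1$, $s\ge 0$ and $p=r+s+1$. For $\theta=(\alpha_0,\ldots,\alpha_r,\beta_1,\ldots,\beta_s)^T$ put
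\[
\kappa(\theta)=\sum_{i=1}^r\alpha_i+\sum_{j=1}^s\beta_j,\qquad
\gamma(\theta)=\frac{\alpha_0}{1-\kappa(\theta)}.
\]
With the usual sign constraints, which are implicit in \cite{MGO}, the interior of the parameter domain is $D=\{\theta\in(0,\infty)^p:\kappa(\theta)<1\}$. We fix a compact set $D^*\subset D$ that has the true parameter $\theta^*$ in its interior. The GARCH$(r,s)$ process is the stationary solution of
\begin{equation}\label{eq:garch}
y_n=\sigma_n\xi_n,\qquad
\sigma_n^2=\alpha_0^*+\sum_{i=1}^r\alpha_i^*y_{n-i}^2+\sum_{j=1}^s\beta_j^*\sigma_{n-j}^2 .
\end{equation}
Here $\sigma_n>0$ is a fixed function of $(\xi_{n-1},\xi_{n-2},\ldots)$, and $\E y_n^2=\gamma(\theta^*)$, see \cite{Boll,BP}.

The vector $X_n=(y_n^2,\ldots,y_{n-r+1}^2,\sigma_n^2,\ldots,\sigma_{n-s+1}^2)^T$ satisfies $X_n=A_nX_{n-1}+w_n$, where $A_n$ and $w_n$ are nonnegative and affine in $\xi_n^2$. The stationary solution is $X_n=\sum_{k\ge0}A_n\cdots A_{n-k+1}w_{n-k}$. The moment hypothesis of \cite{MGO} is stated in terms of $A_n$, and we need only the following known consequence of it \cite{LM}.

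\begin{lemma}\label{lem:mom}
If $Q$ is a positive integer and $\E[A_0^{\otimes Q}]$ has spectral radius less than $1$, then $\E|y_0|^{2Q}<\infty$.
\end{lemma}

\begin{proof}
One entry of $A_0$ is $\alpha_1^*\xi_0^2$, so $\E\xi_0^{2Q}<\infty$. By independence, the $Q$th Kronecker power of the $k$th term of the series has expectation $(\E A_0^{\otimes Q})^k\,\E w_0^{\otimes Q}$, which decays geometrically. Hence the series converges in $L^Q$.
\end{proof}

The volatility and the noise are reconstructed from the data by
\begin{equation}\label{eq:filter}
v_n(\theta)=\alpha_0+\sum_{i=1}^r\alpha_iy_{n-i}^2+\sum_{j=1}^s\beta_jv_{n-j}(\theta),\qquad
\varepsilon_n(\theta)=\frac{y_n}{\sqrt{v_n(\theta)}}
\end{equation}
for $n\ge1$, using the values $y_n=0$ and $v_n=\gamma(\theta)$ for $n\le0$. Thus $v_n(\theta)$ is the $\sigma_n^2(\theta)$ of \cite{MGO}. The superscript $\st$ marks the stationary version of a quantity, computed from the whole past. In particular $\varepsilon_n^\st(\theta^*)=\xi_n$.

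We write $\|X\|_q=(\E|X|^q)^{1/q}$, and $\dagger$ for the conjugate transpose. A subscript $\theta$ denotes differentiation. For a function $F$ of $\theta$ we put
\[
|F|_d=\max_{|\nu|\le d}\ \sup_{\theta\in D^*}|\partial^\nu F(\theta)|.
\]
The constants $c<\infty$ and $\lambda\in(0,1)$ may change from line to line. They may depend on moment exponents, but never on time indices or on the sample size $N$.

\section{The ML benchmark for GARCH processes}\label{sec:ML}

In this section and in Theorem \ref{th:eff} only, we assume that $\xi_0$ has a density $f$ which is locally absolutely continuous on $\mathbb R\setminus\{0\}$, and that the Fisher information for scale is finite:
\[
\mu=\E\zeta^2<\infty,\qquad \zeta=1+\xi_0\frac{f'(\xi_0)}{f(\xi_0)}.
\]
Define
\[
z_n(\theta)=\frac{v_{\theta n}(\theta)}{2v_n(\theta)},\qquad
M^*=\E\left[z_0^\st(\theta^*)\,z_0^\st(\theta^*)^T\right].
\]
The conditional likelihood score of $y_0$ at $\theta^*$ is $-\zeta z_0^\st(\theta^*)$, so the information per observation is $\mu M^*$. Its inverse $\mu^{-1}(M^*)^{-1}$ is our benchmark. It is the asymptotic covariance of the maximum likelihood (ML) estimate under the conditions of \cite[Theorem 1.2 and Example 2.4]{BH}.

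\begin{lemma}\label{lem:parts}
For every real $u$ we have $\E[\zeta e^{iu\xi_0}]=-u\varphi'(u)$. In particular $\E\zeta=0$ and $\mu=\E[(\xi_0f'(\xi_0)/f(\xi_0))^2]-1$.
\end{lemma}

\begin{proof}
The function $xf(x)$ has the integrable derivative $f+xf'$ on each half-line, so it has limits at $0\pm$ and $\pm\infty$. They all vanish, since $f$ is integrable. Integration by parts gives
\[
\int(xf)'e^{iux}\,dx=-iu\int xe^{iux}f\,dx=-u\varphi'(u).\qedhere
\]
\end{proof}

\section{The ECF method for GARCH processes}\label{sec:ECF}

For i.i.d.\ data, Feuerverger and McDunnough \cite{FM} showed that matching the characteristic function at sufficiently many points comes arbitrarily close to ML efficiency. Carrasco and Florens \cite{CF02} treated a continuum of points. Gerencs\'er and M\'anfay \cite{GM} carried the method over to linear systems by applying it to the residuals and multiplying by an instrumental variable. The estimator of \cite{MGO} does the same for GARCH systems, with the instrument $z_n$.

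Fix distinct nonzero real frequencies $u_1,\ldots,u_M$ and a Hermitian positive definite $pM\times pM$ matrix $K$. We call these the \emph{design}. Let $h_n(\theta)\in\mathbb C^{pM}$ consist of the blocks
\[
\left(e^{iu_k\varepsilon_n(\theta)}-\varphi(u_k)\right)z_n(\theta),\qquad 1\le k\le M,
\]
and put
\[
\hb_N=\frac1N\sum_{n=1}^Nh_n,\qquad g=\E h_0^\st,\qquad
G=g_\theta(\theta^*),\qquad R=G^\dagger K^{-1}G .
\]
Lemma \ref{lem:env} below applies to every compact subset of $D$. It shows that $g$ is continuously differentiable on $D$, with $g_\theta=\E h_{\theta0}^\st$. Lemma \ref{lem:forget} shows that $g=\lim_N\E\hb_N$, which is the definition used in \cite{MGO}.

We have $\varepsilon_{\theta n}=-\varepsilon_nz_n$, and $\xi_0$ is independent of $z_0^\st$ and its derivative. Therefore
\begin{equation}\label{eq:G}
g(\theta^*)=0,\qquad G=-\phi\otimes M^*,\qquad
\E\left[h_0^\st(\theta^*)h_0^\st(\theta^*)^\dagger\right]=C\otimes M^*,
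\end{equation}
where
\[
\phi_k=u_k\varphi'(u_k),\qquad C_{kl}=\varphi(u_k-u_l)-\varphi(u_k)\varphi(-u_l).
\]
For the same reason $h_n^\st(\theta^*)$ is a martingale difference sequence.

As in \cite{MGO}, we take $R$ to be invertible. By \eqref{eq:G} this means that $\phi\ne0$ and $M^*>0$. The latter is the purpose of the assumption in \cite{MGO} that $\sum_{i\ge1}\alpha_i^*x^i$ and $1-\sum_j\beta_j^*x^j$ are coprime, see also \cite{BHK,FZ}. We need their identifiability condition for real parameters only.

\medskip\noindent
{\bf Condition 1.} The only zero of $g_\theta^\dagger K^{-1}g$ in $D^*$ is $\theta^*$.
\medskip

The cost function is $V_N=\hb_N^\dagger K^{-1}\hb_N$, and the estimating equation is
\begin{equation}\label{eq:est}
\hb_{\theta N}(\theta)^\dagger K^{-1}\hb_N(\theta)=0 .
\end{equation}
The choice of a solution is left open in \cite{MGO}. We make it precise in two cases. All choices are understood to be measurable.

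\emph{Symmetric designs.} Suppose that the frequencies come in pairs $\pm u$, and that interchanging the blocks of each pair turns $K$ into its complex conjugate. For paired frequencies this holds for $K=I$ and for $K=C\otimes M^*$. The left side of \eqref{eq:est} is then real for real $\theta$, and equals half the gradient of $V_N$. We let $\hat\theta_N$ be any solution in $D^*$, or any point of $D^*$ if there is no solution.

\emph{Other designs.} Now \eqref{eq:est} is a complex equation, and \cite{MGO} allows complex $\theta$. Let $\tilde\theta_N$ minimize $V_N$ over $D^*$. The \emph{search ball} is the closed ball in $\mathbb C^p$ with centre $\tilde\theta_N$ and radius $\min\{1,V_N(\tilde\theta_N)^{1/2}\log N\}$. If $\hb_N$ continues analytically to this ball and \eqref{eq:est} has a solution there, we let $\hat\theta_N$ be any such solution. Otherwise $\hat\theta_N=\tilde\theta_N$.

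In both cases $\hat\theta_N$ is bounded by a constant.

\section{Error analysis of the ECF method}\label{sec:analysis}

We use two classical facts.

\begin{itemize}
\item[(B)] If $P_j$ are real martingale differences and $q\ge2$, then $\|\sum_jP_j\|_q^2\le c_q\sum_j\|P_j\|_q^2$. This is Burkholder's inequality \cite{Burk} followed by Minkowski's.
\item[(E)] If $(Y_n)$ is a stationary ergodic sequence in a separable Banach space and $\E|Y_0|<\infty$, then $\E|N^{-1}\sum_{n=1}^NY_n-\E Y_0|\to0$. This follows from the scalar ergodic theorem on approximating $Y_0$ by a function of $Y_0$ with finitely many values.
\end{itemize}

We first bound the scores. The first assertion of the next lemma is due to Berkes, Horv\'ath and Kokoszka \cite{BHK}, see also \cite[Lemma 3.6]{BH}. Here it follows from Jensen's inequality.

\begin{lemma}\label{lem:env}
The variables $Z_n=\max_{|\nu|\le3}\sup_{D^*}|\partial^\nu v_n|/v_n\ge1$ are bounded in every $L^q$, $q<\infty$, and
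\begin{equation}\label{eq:env}
|h_n|_d\le c\,(1+|y_n|)^dZ_n^{d+1},\qquad d=0,1,2 .
\end{equation}
Hence, if $\E|y_0|^{2Q}<\infty$, then $|h_n|_d$ is bounded in $L^q$ whenever $dq<2Q$. The same holds for the stationary versions.
\end{lemma}

\begin{proof}
Solving \eqref{eq:filter} gives, with $\omega=\alpha_0/(1-\sum_j\beta_j)\le\gamma$,
\begin{equation}\label{eq:arch}
v_n=\omega+(\gamma-\omega)\tau_n+\sum_{k=1}^{n-1}\psi_ky_{n-k}^2,\qquad
v_n^\st=\omega+\sum_{k=1}^\infty\psi_ky_{n-k}^2 .
\end{equation}
Here $\psi_k=\alpha_k1_{\{k\le r\}}+\sum_j\beta_j\psi_{k-j}$ and $\tau_k=\sum_j\beta_j\tau_{k-j}$ for $k\ge1$, while $\psi_k=0$ and $\tau_k=1$ for $k\le0$. Since $\max_{D^*}\sum_j\beta_j<1$, both sequences decay geometrically, uniformly on $D^*$. Moreover $\psi_k$ and $\tau_k$ are polynomials in $\theta$ of degree at most $k$ with nonnegative coefficients, and the coordinates of $\theta$ are bounded away from $0$ on $D^*$. Differentiating each monomial, we get for $k\ge1$ and $|\nu|\le3$
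\begin{equation}\label{eq:coef}
|\partial^\nu\psi_k|\le ck^3\psi_k\ \text{ on }D^*,\qquad |\psi_k|_3+|\tau_k|_3\le c\lambda^k .
\end{equation}
Now $v_n\ge\alpha_0\ge1/c$, and the weights $\psi_ky_{n-k}^2/v_n$ of the terms in \eqref{eq:arch} have sum at most $1$. For $q\ge1$, Jensen's inequality gives
\[
\Big(\sum_kk^3\frac{\psi_ky_{n-k}^2}{v_n}\Big)^q
\le\sum_kk^{3q}\frac{\psi_ky_{n-k}^2}{v_n}
\le c\sum_{k\ge1}k^{3q}\lambda^ky_{n-k}^2 .
\]
The right side is free of $\theta$ and has a finite mean that does not depend on $n$. With \eqref{eq:coef} this proves the claim about $Z_n$.

A derivative of order $d$ of a coordinate of $h_n$ is a finite sum of terms of the following form: a constant, times $1$ or $e^{iu_k\varepsilon_n}$, times at most $d$ factors $\varepsilon_n$, times at most $d+1$ ratios $\partial^\nu v_n/v_n$ with $|\nu|\le d+1$. Since $|\varepsilon_n|\le c|y_n|$, this gives \eqref{eq:env}. The moment bound follows by H\"older's inequality. The stationary case is identical.
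\end{proof}

Next we show that the scores forget the past. For a function $X$ of the noise, let $X^{[j]}$ be its value when $\xi_j$ alone is replaced by an independent copy. This way of measuring dependence is Wu's \cite{Wu}. The passage from a low moment to higher ones is as in Wu and Shao \cite{WS}, and related couplings of GARCH sequences are used by H\"ormann \cite{Hor}.

\begin{lemma}\label{lem:forget}
Suppose that $\E|y_0|^{2Q}<\infty$. Let $d\in\{0,1\}$, $q\ge1$ and $dq<2Q$. Then for $n\ge1$ and $j\le n$,
\[
\big\|\,|h_n-h_n^\st|_d\,\big\|_q\le c\lambda^n,\qquad
\big\|\,|h_n-h_n^{[j]}|_d\,\big\|_q\le c\lambda^{n-j}.
\]
\end{lemma}

\begin{proof}
Write a prime for $[j]$, and let $\eta_n=\E|y_n^2-y_n'^2|$. Then $\eta_n=0$ for $n<j$, $\eta_j\le2\gamma(\theta^*)$, and $\sigma_n=\sigma_n'$ for $n\le j$. For $n>j$, independence and \eqref{eq:garch} give
\[
\eta_n=\E|\sigma_n^2-\sigma_n'^2|\le\kappa(\theta^*)\max(\eta_{n-1},\ldots,\eta_{n-p}).
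\]
Hence $\eta_n\le c\lambda^{n-j}$. For $n>j$ the variables $y_n$ and $y_n'$ have the same sign, so $|y_n-y_n'|^2\le|y_n^2-y_n'^2|$. By \eqref{eq:arch} and \eqref{eq:coef} it follows that
\[
\Delta=|y_n-y_n'|+|v_n-v_n'|_2\quad\text{satisfies}\quad\E\Delta\le c\lambda^{n-j}.
\]

Both $h_n$ and $h_{\theta n}$ are fixed smooth functions of $(y_n,v_n,v_{\theta n},v_{\theta\theta n})$. On the half-space $v\ge\min_{D^*}\alpha_0$ their gradients grow at most polynomially. So for some fixed $t\in(0,1)$,
\[
X:=|h_n-h_n'|_d\le c\,\Delta\,W^{(1-t)/t},\qquad W=1+|y_n|+|y_n'|+|v_n|_2+|v_n'|_2 .
\]
Since $\E W\le c$, H\"older's inequality gives $\E X^t\le c(\E\Delta)^t$. Choose $q'>q$ with $dq'<2Q$, and write $q=\vartheta t+(1-\vartheta)q'$ with $0<\vartheta<1$. By Lemma \ref{lem:env} we have $\E X^{q'}\le c$, so
\[
\E X^q\le(\E X^t)^\vartheta(\E X^{q'})^{1-\vartheta}\le c(\E\Delta)^{t\vartheta}.
\]
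This proves the second inequality. The first follows in the same way with $\Delta=|v_n-v_n^\st|_2$, whose mean is at most $c\lambda^n$ by \eqref{eq:arch} and \eqref{eq:coef}.
\end{proof}

The estimation error is controlled by the three variables
\[
a_N=|\hb_N(\theta^*)|,\qquad b_N=|\hb_{\theta N}(\theta^*)-G|,\qquad S_N=|\hb_N-g|_1 .
\]
One estimate handles all of them. Following Yurinskii \cite{Yur}, we apply the martingale decomposition to the norm $S_N$ itself. We then need no rate of convergence for its mean.

\begin{lemma}\label{lem:conc}
Suppose that $\E|y_0|^{2Q}<\infty$ with $Q\ge2$. Then $\|a_N\|_q=O(N^{-1/2})$ for every $q<\infty$. For every $q<2Q$ and $\delta>0$,
\[
\|b_N\|_q=O(N^{-1/2}),\qquad \PP(S_N>\delta)=O(N^{-q/2}).
\]
\end{lemma}

\begin{proof}
We may assume that $q\ge2$. Let $d\in\{0,1\}$ with $dq<2Q$, and let $S=\Phi(\hb_N)$, where the real functional $\Phi$ satisfies $|\Phi(F)-\Phi(\tilde F)|\le|F-\tilde F|_d$. The noise is i.i.d., so $S-\E S=\sum_{j\le N}P_j$ in $L^q$, where
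\[
P_j=\E[S\mid\F_j]-\E[S\mid\F_{j-1}]=\E[S-S^{[j]}\mid\F_j].
\]
Since $h_n^{[j]}=h_n$ for $n<j$, Lemma \ref{lem:forget} gives
\[
\|P_j\|_q\le\frac cN\sum_{n\ge\max(1,j)}\lambda^{n-j}\le\frac cN\,\lambda^{\max(1-j,0)}.
\]
By (B), therefore,
\begin{equation}\label{eq:conc}
\|S-\E S\|_q\le cN^{-1/2}.
\end{equation}

Take for $S$ the real or imaginary part of an entry of $\hb_N(\theta^*)$, with $d=0$, or of $\hb_{\theta N}(\theta^*)-G$, with $d=1$. Its mean is $O(1/N)$ by the first inequality of Lemma \ref{lem:forget}. This gives the bounds on $a_N$ and $b_N$.

Finally take $S=S_N$ and $d=1$. By Lemma \ref{lem:forget} and by (E), applied to $(h_n^\st,h_{\theta n}^\st)$ as continuous functions on $D^*$, we have $\E S_N\to0$. Once $\E S_N\le\delta/2$, Markov's inequality and \eqref{eq:conc} give the last claim.
\end{proof}

We can now prove the error representation. By Lemma \ref{lem:mom}, its moment assumption follows from that of \cite[Theorem 4.3]{MGO}, whose conclusion is the case $m=Q/(2p)$.

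\begin{theorem}\label{th:main}
Assume Condition 1, and let $\E|y_0|^{2Q}<\infty$ for some real $Q\ge2$. Then for every design and every $0<m<Q$,
\[
\hat\theta_N-\theta^*=-R^{-1}G^\dagger K^{-1}\hb_N(\theta^*)+r_N,\qquad \|r_N\|_m=O(N^{-1}).
\]
Moreover $\hat\theta_N$ solves \eqref{eq:est} with probability $1-O(N^{-m/2})$.
\end{theorem}

\begin{proof}[Proof for symmetric designs]
We may assume that $m\ge1$. The matrix
\[
\Lambda(J_0,J_1)=(J_1^\dagger K^{-1}J_0)^{-1}J_1^\dagger K^{-1}
\]
is a bounded Lipschitz function of $(J_0,J_1)$ while both matrices are within some $\delta_0>0$ of $G$. Choose a closed ball $B\subset D^*$ centred at $\theta^*$ on which $|g_\theta-G|\le\delta_0/2$. By Condition 1, both $g_\theta^\dagger K^{-1}g$ and $g$ are bounded away from $0$ on $D^*\setminus{\rm int}\,B$. Hence, for small $\delta$, the following hold on the event $\Omega_N=\{S_N\le\delta\}$:
\begin{itemize}
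\item[(i)] equation \eqref{eq:est} has no solution in $D^*\setminus B$;
\item[(ii)] $V_N>V_N(\theta^*)$ on the boundary of $B$;
\item[(iii)] $|\hb_{\theta N}-G|\le\delta_0$ on $B$.
\end{itemize}
By (ii), $V_N$ attains its minimum over $B$ at an interior point, so \eqref{eq:est} has a solution. By (i), $\hat\theta_N\in B$.

As is usual for the generalized method of moments \cite{Han}, we expand only the last factor of \eqref{eq:est}. Put $x=\hat\theta_N-\theta^*$ and
\[
J_0=\int_0^1\hb_{\theta N}(\theta^*+tx)\,dt,\qquad J_1=\hb_{\theta N}(\hat\theta_N).
\]
On $\Omega_N$ the equation reads $J_1^\dagger K^{-1}(\hb_N(\theta^*)+J_0x)=0$, that is,
\[
x=-\Lambda(J_0,J_1)\,\hb_N(\theta^*).
\]
By (iii) we get $|x|\le ca_N$, and then $|J_i-G|\le b_N+ca_NT_N$ with $T_N=|\hb_N|_2$. Since $\Lambda(G,G)=R^{-1}G^\dagger K^{-1}$, it follows that
\begin{equation}\label{eq:rem}
|r_N|\le c\,a_N(b_N+a_NT_N)
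\end{equation}
on $\Omega_N$. Fix $q\in(m,Q)$. By Lemma \ref{lem:env}, $T_N$ is bounded in $L^q$. By Lemma \ref{lem:conc} and H\"older's inequality, the right side of \eqref{eq:rem} is $O(N^{-1})$ in $L^m$.

Off $\Omega_N$ we use $|r_N|\le c(1+a_N)$. Lemma \ref{lem:conc}, with exponent $2q$, gives $\PP(\Omega_N^c)=O(N^{-q})$. Hence
\begin{equation}\label{eq:bad}
\|r_N1_{\Omega_N^c}\|_m\le c\,\PP(\Omega_N^c)^{1/q}=O(N^{-1}),
\end{equation}
which completes the proof.
\end{proof}

\begin{proof}[Proof for other designs]
We keep $\Lambda$, $B$ and $\Omega_N$, so that (iii) and \eqref{eq:bad} still hold. The new task is to bound the second derivatives at complex points near $\theta^*$. We take $N$ large and decrease $\delta$ as needed. The constants in the pathwise bounds below do not depend on $\delta$.

Since $\Lambda(J,J)J=I$, we have
\begin{equation}\label{eq:inj}
|x|\le c|Jx|\qquad\text{for all $x\in\mathbb C^p$ when }|J-G|\le\delta_0 .
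\end{equation}
By definition of $\tilde\theta_N$ we have $|\hb_N(\tilde\theta_N)|\le ca_N$. On $\Omega_N$ this gives $|g(\tilde\theta_N)|\le c\delta$, so $\tilde\theta_N\in B$. Then (iii), \eqref{eq:inj} and the mean value formula give $|\tilde\theta_N-\theta^*|\le ca_N$. Thus on $\Omega_N$ the search ball lies in the complex ball $U$ with centre $\theta^*$ and radius $\varrho=ca_N\log N$. Put
\[
Y_n=(1+|y_n|)Z_n^2,\qquad T_N=\frac1N\sum_{n=1}^NY_n^2,
\]
and let $\Omega_N'$ be the part of $\Omega_N$ where $\varrho\max_{1\le n\le N}Y_n\le\delta$ and $\varrho T_N\le\delta$. For $1\le q<Q$, the $Y_n$ are bounded in $L^{2q}$ and $T_N$ is bounded in $L^q$.

Work on $\Omega_N'$, where in particular $\varrho\le\delta$. By \eqref{eq:filter}, $v_n$ is a polynomial in $\theta$ and $\gamma(\theta)$ with nonnegative coefficients. So its Taylor series at $\theta^*$ has nonnegative coefficients and converges in a neighbourhood that does not depend on $n$. Let $\theta^+=\theta^*+\varrho(1,\ldots,1)^T\in B$. For $\theta\in U$ and $|\nu|\le3$ we obtain
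\[
|v_n(\theta)-v_n(\theta^*)|\le v_n(\theta^+)-v_n(\theta^*),\qquad
|\partial^\nu v_n(\theta)|\le\partial^\nu v_n(\theta^+)\le Z_nv_n(\theta^+).
\]
Also $v_n(\theta^+)\le e^{p\varrho Z_n}v_n(\theta^*)$, by the definition of $Z_n$. Therefore $|v_n(\theta)/v_n(\theta^*)-1|\le c\delta/(1+|y_n|)$ for $1\le n\le N$. It follows that $h_n$ is analytic on $U$, and that there
\[
|\varepsilon_n|\le c|y_n|,\qquad |{\rm Im}\,\varepsilon_n|\le c,\qquad |\partial^\nu v_n/v_n|\le cZ_n .
\]
As in the proof of \eqref{eq:env}, the second derivatives of $\hb_N$ are at most $cT_N$ on $U$. In particular $|\hb_{\theta N}-G|\le b_N+c\varrho T_N\le\delta_0$ on $U$.

If $V_N(\tilde\theta_N)=0$, then $\tilde\theta_N$ solves \eqref{eq:est}. Otherwise \eqref{eq:inj} gives
\[
V_N^{1/2}\ge(c^{-1}\log N-1)\,V_N(\tilde\theta_N)^{1/2}>V_N(\tilde\theta_N)^{1/2}
\]
on the boundary of the search ball. So $V_N$ has an interior minimum there, and this point solves \eqref{eq:est}. The derivation of \eqref{eq:rem} now applies on $U$, with the new $T_N$. Hence $\|r_N1_{\Omega_N'}\|_m=O(N^{-1})$.

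Finally, for $1\le q<Q$, the inequalities of Markov and H\"older give
\[
\PP(\Omega_N\setminus\Omega_N')\le c\sum_{n=1}^N\E(\varrho Y_n)^{2q}+c\,\E(\varrho T_N)^q
\le c\,(N^{1-q}+N^{-q/2})(\log N)^{2q}.
\]
Since $Q-1\ge Q/2$, this probability is $O(N^{-q'/2})$ for every $q'<Q$. On this event $|r_N|\le c\varrho$. Taking $m<m'<q'<Q$, its contribution to $\|r_N\|_m$ is at most $cN^{-1/2}(\log N)N^{-q'/(2m')}=O(N^{-1})$.
\end{proof}

\section{Efficiency of the ECF method}

We first compute the covariance for the optimal weight. Fourth moments of the returns suffice.

\begin{theorem}\label{th:cov}
Under the assumptions of Theorem \ref{th:main}, with $K=C\otimes M^*$,
\[
N\,\E\big[(\hat\theta_N-\theta^*)(\hat\theta_N-\theta^*)^\dagger\big]=\Sigma+O(N^{-1/2}),\qquad
\Sigma=(\phi^\dagger C^{-1}\phi)^{-1}(M^*)^{-1}.
\]
\end{theorem}

\begin{proof}
Let $x=\hat\theta_N-\theta^*$ and $\ell=-R^{-1}G^\dagger K^{-1}\hb_N^\st(\theta^*)$. Martingale differences are orthogonal, so \eqref{eq:G} gives $N\E[\ell\ell^\dagger]=R^{-1}=\Sigma$. Put $e=x-\ell$. By Theorem \ref{th:main} and Lemmas \ref{lem:forget} and \ref{lem:conc}, we have $\|e\|_{3/2}=O(N^{-1})$ and $\|\ell\|_3=O(N^{-1/2})$. As $x$ is bounded, $|x|\le\min(c,|e|)+|\ell|\le c|e|^{1/2}+|\ell|$. Hence
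\[
\E|xx^\dagger-\ell\ell^\dagger|\le\E\big[|e|(|x|+|\ell|)\big]
\le c\,\E|e|^{3/2}+2\|e\|_{3/2}\|\ell\|_3=O(N^{-3/2}).\qedhere
\]
\end{proof}

To state the version with a continuum of frequencies, put $\chi_u=e^{iu\xi_0}-\varphi(u)$. Let $\pi$ be a probability measure whose support is $\mathbb R$, and define on $L^2(\pi)$ the operator
\[
(\mathcal Ca)(u)=\int\E[\chi_u\overline{\chi_t}]\,a(t)\,\pi(dt).
\]
Let $\|a\|_{\mathcal C}$ be the least norm of a solution $b$ of $\mathcal C^{1/2}b=a$. Then $\|u\varphi'(u)\|_{\mathcal C}^2$ is the continuum analogue of $\phi^\dagger C^{-1}\phi$. Essential asymptotic efficiency in \cite{MGO} means that it equals $\mu$.

We prove this together with the corresponding limit for finite designs. The idea of projecting the likelihood score on the moment functions is due to \cite{FM} and, in general form, to Carrasco and Florens \cite{CF14}. See also \cite[Theorem 6.1]{Zab} for a dense-grid limit of this kind.

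\begin{theorem}\label{th:eff}
Let the noise density be as in Section \ref{sec:ML}. Then
\[
\|u\varphi'(u)\|_{\mathcal C}^2=\mu .
\]
If $u_1,u_2,\ldots$ are distinct, nonzero and dense in $\mathbb R$, then $\phi^\dagger C^{-1}\phi$ increases to $\mu$ as $M\to\infty$. Thus $\Sigma$ decreases to the ML covariance $\mu^{-1}(M^*)^{-1}$.
\end{theorem}

\begin{proof}
Let $H$ be the Hilbert space of centred square integrable complex functions of $\xi_0$. For $Y\in H$ put
\[
(TY)(u)=\E[Y\chi_u]=\E[Ye^{iu\xi_0}].
\]
This is the Fourier transform of an integrable function. It is continuous, and it vanishes on a dense set only if $Y=0$. By Lemma \ref{lem:parts}, $\zeta\in H$ and $(T\zeta)(u)=-u\varphi'(u)$.

In particular the bounded operator $T:H\to L^2(\pi)$ is injective, and $TT^\dagger=\mathcal C$ by Fubini's theorem. Its polar decomposition is $T=\mathcal C^{1/2}\mathcal U$, where $\mathcal U$ is an isometry of $H$ onto $(\ker\mathcal C)^\perp$. Therefore $\|T\zeta\|_{\mathcal C}^2=\|\mathcal U\zeta\|^2=\E\zeta^2=\mu$.

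The variables $\chi_{u_1},\ldots,\chi_{u_M}$ are linearly independent, because a nonzero exponential sum has only isolated zeros. Their Gram matrix is $C$, and $\E[\zeta\chi_{u_k}]=-\phi_k$. So $\phi^\dagger C^{-1}\phi$ is the squared norm of the projection of $\zeta$ on their span. These spans increase with $M$, and their union is dense in $H$ by the first paragraph. Hence the squared norms increase to $\E\zeta^2=\mu$.
\end{proof}

\section{Discussion}

The argument of \cite{MGO} enlarges the state space and applies a spectral theorem for Kronecker powers of block-triangular random matrices. From this it derives $L$-mixing of the scores and of three of their derivatives, uniformly in $\theta$. The error representation then rests on the scheme of Gerencs\'er \cite{Ger}, sketched for linear systems in \cite[Theorem 7.1]{GM}. That scheme uses maximal inequalities for mixing fields, uniqueness of the root with high probability, and a rate for the inverse Hessian.

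We have kept its division into a good and a bad event, but none of those tools. Dependence is measured once, by a scalar recursion in $L^1$. The supremum over $\theta$ is treated as a single random variable, so the dimension $p$ does not enter the exponent. Second derivatives of the scores need only a moment bound, and third derivatives do not occur. Uniqueness is not needed, because \eqref{eq:rem} holds for every solution considered.

Condition 1 is stated in \cite{MGO} on a complex neighbourhood of $\theta^*$. We imposed it on real parameters only, which is a weaker assumption. It is also the appropriate one, since the expectations involved can diverge at complex points arbitrarily close to $\theta^*$. For example, take Gaussian GARCH$(1,1)$ and a non-real $\beta_1$. For large $n$ the positive combinations of $1,\beta_1,\ldots,\beta_1^{n-2}$ fill the plane, so by \eqref{eq:arch} the density of $v_n(\theta)$ is bounded below near $0\in\mathbb C$. Hence, for $u\neq0$,
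\[
\E\big|e^{iu\varepsilon_n(\theta)}\big|
=\E\exp\Big(\tfrac12u^2\sigma_n^2\big({\rm Im}\,v_n(\theta)^{-1/2}\big)^2\Big)=\infty .
\]
This is why complex solutions are sought near the real minimizer. For symmetric designs the question does not arise.

\begin{thebibliography}{99}

\bibitem{BH} I. Berkes and L. Horv\'ath. The efficiency of the estimators of the parameters in GARCH processes. \emph{Ann. Statist.} 32 (2004), 633--655.

\bibitem{BHK} I. Berkes, L. Horv\'ath and P. Kokoszka. GARCH processes: structure and estimation. \emph{Bernoulli} 9 (2003), 201--227.

\bibitem{Boll} T. Bollerslev. Generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics} 31 (1986), 307--327.

\bibitem{BP} P. Bougerol and N. Picard. Stationarity of GARCH processes and of some nonnegative time series. \emph{J. Econometrics} 52 (1992), 115--127.

\bibitem{Burk} D. L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.} 1 (1973), 19--42.

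\bibitem{CF02} M. Carrasco and J.-P. Florens. Efficient GMM estimation using the empirical characteristic function. IDEI Working Paper 140, 2002.

\bibitem{CF14} M. Carrasco and J.-P. Florens. On the asymptotic efficiency of GMM. \emph{Econometric Theory} 30 (2014), 372--406.

\bibitem{Engle} R. F. Engle. Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50 (1982), 987--1007.

\bibitem{FM} A. Feuerverger and P. McDunnough. On the efficiency of empirical characteristic function procedures. \emph{J. Roy. Statist. Soc. B} 43 (1981), 20--27.

\bibitem{FZ} C. Francq and J.-M. Zako\"{\i}an. Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli} 10 (2004), 605--637.

\bibitem{Ger} L. Gerencs\'er. On the martingale approximation of the estimation error of ARMA parameters. \emph{Systems Control Lett.} 15 (1990), 417--423.

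\bibitem{GM} L. Gerencs\'er and M. M\'anfay. Identification of finite dimensional linear systems driven by L\'evy processes. arXiv:1308.1211, 2013.

\bibitem{Han} L. P. Hansen. Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50 (1982), 1029--1054.

\bibitem{Hor} S. H\"ormann. Augmented GARCH sequences: dependence structure and asymptotics. \emph{Bernoulli} 14 (2008), 543--561.

\bibitem{LM} S. Ling and M. McAleer. Necessary and sufficient moment conditions for the GARCH$(r,s)$ and asymmetric power GARCH$(r,s)$ models. \emph{Econometric Theory} 18 (2002), 722--729.

\bibitem{MGO} M. M\'anfay, L. Gerencs\'er and Zs. Orlovits. ECF identification of GARCH systems driven by L\'evy processes. arXiv:1404.3046, 2014.

\bibitem{Wu} W. B. Wu. Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102 (2005), 14150--14154.

\bibitem{WS} W. B. Wu and X. Shao. Limit theorems for iterated random functions. \emph{J. Appl. Probab.} 41 (2004), 425--436.

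\bibitem{Yur} V. V. Yurinskii. Exponential bounds for large deviations. \emph{Theory Probab. Appl.} 19 (1974), 154--155.

\bibitem{Zab} S. Zabolotnii. Moment-free Kunchenko stochastic polynomials via empirical characteristic function. arXiv:2606.16289, 2026.

\end{thebibliography}

\end{document}
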